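\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{ass}{Assumption}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ts}{{\theta^\star}}
\newcommand{\Ne}{N_{\mathrm e}}
\newcommand{\cV}{\mathcal V}
\newcommand{\law}{\xrightarrow{\mathcal L}}

\title{Optimal drift estimation for discretely observed i.i.d.\ diffusions under local differential privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We estimate a drift parameter from $N$ independent scalar diffusions, each of which makes $n$ locally private releases, at levels $\alpha_1,\dots,\alpha_n$, over a fixed time interval. For equal levels $\alpha\le1$, Amorino, Gloter and Halconruy obtained the rate $\sqrt{N\alpha^2}$ up to a diverging factor, and suggested that it could be nearly optimal. We prove that the minimax rate is $\sqrt{N\min(1,n\alpha^2)}$. It is attained by an asymptotically normal estimator built on a non-interactive mechanism, with no condition linking $N$ to the discretization step. The non-private efficiency bound can be reached if and only if $n\alpha^2\to\infty$. When $n\alpha^2\to0$, we determine the exact local minimax constant, for a known and for an unknown initial law, and attain it in two rounds. The lower bounds hold for sequentially interactive mechanisms.
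\end{abstract}

\tableofcontents

\section{Introduction}

Health records, wearable sensors and mobile devices follow the same person over time, and a sensitive measurement often has to be shared before the next one is taken. Local differential privacy (LDP) suits this situation, because each record is randomized by its holder. The idea goes back to Warner \cite{Warner}. Its modern form derives from \cite{Dwork}, and its minimax theory from \cite{DJW}.

For independent variables that are released once, parametric estimation under LDP is well understood. Bounds on the Fisher information are given in \cite{BCO}, and Duchi and Ruan \cite{DR} showed that the $L^1$ norm of the score governs the risk. Efficient two-stage procedures are built in \cite{St,KS}. Amorino and Gloter \cite{AG} proved that the largest Fisher information of one release is equivalent to $\frac{\alpha^2}4(\int|\partial_\theta p_\theta|)^2$ as $\alpha\to0$. Less is known when dependent variables are released separately. The available results show that learning the dependence is then costly \cite{CLDP,IR}.

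We study the model introduced by Amorino, Gloter and Halconruy \cite{AGH}. There are $N$ independent solutions of
\begin{equation}\label{sde}
dX^i_t=b(\theta,X^i_t)\,dt+\sigma(X^i_t)\,dW^i_t,\qquad t\in[0,T].
\end{equation}
At each date $t_j=jT/n$, individual $i$ publishes an $\alpha_j$-private view of $(X^i_{t_{j-1}},X^i_{t_j})$. Let $\bar\alpha_2$ be the harmonic mean of the $\alpha_j^2$. In \cite{AGH}, Laplace noise is added to the Euler contrast at $L_n\to\infty$ values of $\theta$, and the result is interpolated by splines. The estimator so obtained has two regimes \cite[Theorems 2 and 3]{AGH}. Its rate is $\sqrt N$ if $\bar\alpha_2\gg L_n^4(\log n)^2\log L_n$ and $N/n\to0$, and
\[
\frac{\sqrt{N\bar\alpha_2}}{L_n^2\log n}\qquad\text{if }\ \bar\alpha_2\ll L_n^4(\log n)^2 .
\]
Both statements require further relations between $N$, $n$ and $L_n$. Optimality is left open there, and Section 3.3 of \cite{AGH} suggests that $\sqrt{N\bar\alpha_2}$ could be the best rate up to a logarithm. We know of no later improvement and of no lower bound for this model.

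We show that the relevant quantity is $n\bar\alpha_2$, which is $n$ times larger. With no additional assumption on the coefficients, we obtain the following results.
\begin{itemize}
\item A non-interactive mechanism gives an estimator with sub-Gaussian deviations and a Gaussian limit, at the rate
\[
\sqrt{N\min(1,n\bar\alpha_2)}
\]
(Theorems \ref{th:rate} and \ref{th:clt}). When $n\bar\alpha_2\le1$, the gain over \cite{AGH} is a factor $\sqrt n\,L_n^2\log n$.
\item The efficiency bound of the non-private, continuously observed model is attained as soon as $n\bar\alpha_2\to\infty$ (Theorem \ref{th:eff}). The levels $\alpha_j$ may thus tend to zero at no first-order cost.
\item When the levels are comparable, neither the rate nor this threshold can be improved, even by interactive mechanisms (Theorem \ref{th:lower}).
\item When $n\bar\alpha_2\to0$ and the levels follow a continuous profile, we find the exact local minimax constant (Theorem \ref{th:sharp}).
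\end{itemize}

The gain has a simple origin. An increment of $X$ has size $n^{-1/2}$ and carries a signal of size $n^{-1}$, so that noise calibrated to increments is far larger than the signal. We sum by parts \emph{before} privatizing. The estimating function then becomes a sum of terms of size $n^{-1}$, each depending on a single observation.

Several ingredients are borrowed. Exact martingale estimating functions are due to Bibby and S{\o}rensen \cite{BS}. Estimating functions involving one date at a time, and their link with the score through It\^o's formula, appear in \cite{HS,Ke,So}. They also underlie weak-form methods for snapshot data \cite{TPT,WL}. Damping noise by a weight that vanishes at both ends is the principle of pre-averaging \cite{JLMPV}. A smooth contrast is privatized through its coefficients in \cite{WGX,AGH}; we use a randomized Taylor formula, which has no approximation error. The inequality behind Theorem \ref{th:lower} is a variance form of the Hellinger bound on contraction coefficients \cite{PW,OP}. Theorem \ref{th:sharp} extends the one-release formula of \cite{AG} to many dependent releases with an infinite-dimensional nuisance, and uses a two-stage scheme as in \cite{St,KS}.

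Section \ref{s:frame} describes the model. Section \ref{s:main} presents the procedure and the results, which are discussed in Section \ref{s:concl}. Appendix \ref{a:tools} states the auxiliary lemmas. The theorems are proved in Appendix \ref{a:main} and the lemmas in Appendix \ref{a:prelim}.

\section{Mathematical framework}\label{s:frame}

\subsection{Setting and assumptions}

Let $X^1,\dots,X^N$ solve \eqref{sde} with independent Brownian motions. Their initial values are i.i.d.\ with law $\mu$ and independent of the Brownian motions. The horizon $T$ is fixed, $\Delta_n=T/n$, and $\theta\in\Theta=[0,1]$. The coefficients $b$ and $\sigma$ are known. The law $\mu$ is unknown unless stated otherwise. We write $\P_{\theta,\mu}$ for the underlying probability, $\ts$ for the true parameter, and a dot for $\partial_\theta$. In asymptotic statements, $\ts\in(0,1)$, $N\to\infty$, and $n$ and the privacy levels depend on $N$.

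\begin{ass}\label{A1}
The function $b$ is bounded. The functions $b(\theta,\cdot)$ and $\sigma$ are Lipschitz, uniformly in $\theta$, and $\sigma\ge\sigma_{\min}>0$.
\end{ass}
\begin{ass}\label{A2}
The map $\theta\mapsto b(\theta,x)$ is $C^4$, with derivatives bounded on $\Theta\times\R$.
\end{ass}
\begin{ass}[Identifiability and invertibility]\label{A3}
For all $\theta\ne\theta'$, $b(\theta,\cdot)\not\equiv b(\theta',\cdot)$. For all $\theta$, $\dot b(\theta,\cdot)\not\equiv0$.
\end{ass}

These assumptions are in force throughout. They follow from Assumptions 1--5 of \cite{AGH}, when identifiability is required there at every parameter value. For a fixed $\ts$, Theorems \ref{th:rate}--\ref{th:eff} use Assumption \ref{A3} only at $\ts$. Note that $\dot b(\theta,\cdot)$ is continuous, being a uniform limit of difference quotients.

Let $P^\theta_t$ be the transition semigroup and $\mathsf L_\theta=b(\theta,\cdot)\partial_x+\frac12\sigma^2\partial_x^2$ its generator. For a finite signed measure $\rho$ we set $\|\rho\|=\sup_{|g|\le1}\rho(g)$. Under $\P_{\theta,\mu}$, the score and the information of a continuously observed path are
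\[
S_t=\int_0^t\frac{\dot b(\theta,X_s)}{\sigma(X_s)}\,dW_s,\qquad \Sigma(\theta,\mu)=\E_{\theta,\mu}[S_T^2],
\]
and we put $\Sigma_0=\Sigma(\ts,\mu)$. The constants $c,C>0$ may change from line to line. They never depend on $N$, $n$ or the privacy levels.

\subsection{Problem formulation}

The public variable $Z^i_j$ takes values in a standard Borel space. It is drawn from a kernel $Q^i_j(\cdot\mid y)$ evaluated at $y=(X^i_{t_{j-1}},X^i_{t_j})$, and the privacy constraint is
\begin{equation}\label{ldp}
Q^i_j(\cdot\mid y)\le e^{\alpha_j}\,Q^i_j(\cdot\mid y')\qquad\text{for all }y,y'\in\R^2 .
\end{equation}
The mechanism is \emph{non-interactive} if the kernels are fixed in advance and the draws are independent given the paths. This is the setting of \cite{AGH}. In an \emph{interactive} mechanism, the $Nn$ releases are made in an arbitrary deterministic order. Each kernel may then depend on all earlier outputs, and \eqref{ldp} must hold for every value of these outputs. Non-interactive mechanisms are a special case.

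We shall use the notation
\[
A=\sum_{j=1}^n\alpha_j^2,\qquad \bar A=n\bar\alpha_2=\frac{n^2}{\sum_j\alpha_j^{-2}},\qquad
\delta_N^2=\frac1N\Big(1+\frac1{\bar A}\Big),\qquad \kappa_j=\tanh\frac{\alpha_j}2 .
\]
The levels are called \emph{comparable} if $\max_j\alpha_j/\min_j\alpha_j=O(1)$, which is Assumption 8 of \cite{AGH}. In that case $\bar A\asymp A$. Since $u^{-2}\le\coth^2u\le1+u^{-2}$, we always have
\begin{equation}\label{kappa}
\frac4{\bar A}\le\frac1{n^2}\sum_{j=1}^n\frac1{\kappa_j^2}\le\frac4{\bar A}+\frac1n .
\end{equation}

\section{Statistical procedure and main results}\label{s:main}

\subsection{Privatization mechanism and estimators}\label{s:mech}

\paragraph{Estimating functions.}
A \emph{test pair} $(w,f)$ consists of a Lipschitz function $w:[0,T]\to[0,1]$ with $w(0)=w(T)=0$, and a function $f(\theta,x)$ such that the derivatives below are continuous and
\[
\|(w,f)\|_*:=(1+\operatorname{Lip}w)\max_{r\le3,\,s\le2}\ \sup_{\theta,x}\big|\sigma(x)^s\,\partial_x^s\partial_\theta^rf(\theta,x)\big|<\infty .
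\]
With such a pair we associate
\begin{equation}\label{gj}
g_j(\theta,x)=w(t_{j-1})f(\theta,x)-w(t_j)\,P^\theta_{\Delta_n}f(\theta,\cdot)(x),\qquad 1\le j\le n .
\end{equation}
Because $w$ vanishes at both ends,
\begin{equation}\label{G}
G(\theta):=\sum_{j=1}^ng_j(\theta,X_{t_j})=\sum_{j=0}^{n-1}w(t_j)\big[f(\theta,X_{t_{j+1}})-P^\theta_{\Delta_n}f(\theta,\cdot)(X_{t_j})\big].
\end{equation}
The right-hand side is centered under $\P_{\theta,\mu}$ for every $\mu$. The terms on the left are small: Lemma \ref{l:est} gives a constant $C_0$, depending only on $b,\sigma,T$, such that
\begin{equation}\label{small}
|\partial_\theta^rg_j|\le C_0\|(w,f)\|_*/n,\qquad r\le3 .
\end{equation}

Let $p_k=2^{-k-1}$ for $k\ge0$. We choose pairs $(w_k,f_k)$ with $C_0\|(w_k,f_k)\|_*\le p_k$, and denote by $g_{j,k}$ and $G_k$ the corresponding functions \eqref{gj} and \eqref{G}.

For $k\ge1$, take $w_k(t)=\sin(\pi t/T)$ and $f_k(x)=\int_{-\infty}^x\phi_k$. Here $(\phi_k)$ is a fixed sequence in $C^1_c(\R)$ whose span is dense in $C_0(\R)$, scaled so that the bound holds.

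The pair $k=0$ approximates the score. Put $\varepsilon=1\wedge\min(N,n,\bar A)^{-1/5}$ and $\varphi_\varepsilon=\varepsilon^{-1}\varphi(\cdot/\varepsilon)$, where $\varphi$ is a smooth probability density supported in $[-1,1]$. Define
\[
w_0(t)=\min\Big(1,\frac t\varepsilon,\frac{T-t}\varepsilon\Big),\qquad
f^\varepsilon(\theta,x)=\int_{-\infty}^x\varphi_\varepsilon*\Big(\mathbf 1_{[-1/\varepsilon,1/\varepsilon]}\frac{\dot b(\theta,\cdot)}{\sigma^2}\Big)(y)\,dy .
\]
The ratio $\sigma(x)/\sigma(y)$ is bounded for $|x-y|\le1$. Hence $\|(w_0,f^\varepsilon)\|_*\le C_1\varepsilon^{-2}$ for some constant $C_1$, and $\sigma\partial_xf^\varepsilon\to\dot b/\sigma$ boundedly and pointwise as $\varepsilon\to0$. We set $f_0=\varepsilon^2f^\varepsilon/(2C_0C_1)$.

\paragraph{A randomized Taylor formula.}
Let $V=(R,U)$ be uniform on $\{0,1,2,3\}\times[0,1]$. For $g\in C^3(\Theta)$, set
\[
\big(D_Vg,\ \psi_V(\theta)\big)=
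\begin{cases}
\big(g^{(R)}(0),\ 4\theta^R/R!\big)&\text{if }R\le2,\\
\big(g'''(U),\ 2(\theta-U)_+^2\big)&\text{if }R=3 .
\end{cases}
\]
Taylor's formula with integral remainder says that
\begin{equation}\label{taylor}
\E[\psi_V(\theta)D_Vg]=g(\theta)\qquad\text{for all }\theta\in\Theta .
\end{equation}

\paragraph{The public data.}
At date $t_j$, individual $i$ draws a copy $V^i_j$ of $V$ and an index $K^i_j$ with law $(p_k)_{k\ge0}$, independently of each other and of everything else. The individual then draws a sign $B^i_j\in\{-1,1\}$ with conditional mean
\[
\kappa_j\,\frac n{p_k}\,D_vg_{j,k}(\cdot,X^i_{t_j}),\qquad\text{where }(k,v)=(K^i_j,V^i_j),
\]
and publishes $Z^i_j=(K^i_j,V^i_j,B^i_j)$. The statistician computes
\[
\widehat G_k(\theta)=\frac1N\sum_{i=1}^N\sum_{j=1}^nY^i_{j,k}(\theta),\qquad
Y^i_{j,k}(\theta)=\frac{B^i_j}{n\kappa_j}\,\psi_{V^i_j}(\theta)\,\mathbf 1_{\{K^i_j=k\}} .
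\]

\begin{lemma}\label{l:ldp}
This mechanism is non-interactive and satisfies \eqref{ldp}. Moreover, $\E[Y^i_{j,k}(\theta)\mid X^i]=g_{j,k}(\theta,X^i_{t_j})$ for all $\theta$.
\end{lemma}
\begin{proof}
By \eqref{small}, the conditional mean of $B^i_j$ lies in $[-\kappa_j,\kappa_j]$. The law of $(K^i_j,V^i_j)$ does not depend on the data, so likelihood ratios are at most $(1+\kappa_j)/(1-\kappa_j)=e^{\alpha_j}$. The second claim follows from \eqref{taylor}.
\end{proof}

Only finitely many $\widehat G_k$ are non-zero. Our two estimators are
\[
\widehat\theta=\operatorname*{argmin}_{\theta\in\Theta}\sum_{k\ge1}\widehat G_k(\theta)^2,\qquad
\check\theta=\widehat\theta-\frac{\widehat G_0(\widehat\theta)}{\widehat G_0'(\widehat\theta)} .
\]
We take the smallest minimizer, and set $\check\theta=\widehat\theta$ if the denominator vanishes.

\subsection{Main results: rate, asymptotic normality and optimality}

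The first result holds for any positive levels and does not need $n\to\infty$.

\begin{thm}[Consistency and rate]\label{th:rate}
Let $\mathcal K$ be a weakly compact set of initial laws. There are $n_0$ and $c>0$ such that, for all $n\ge n_0$, $N\ge1$, $\alpha_1,\dots,\alpha_n>0$ and $x>0$,
\[
\sup_{\ts\in\Theta,\ \mu\in\mathcal K}\P_{\ts,\mu}\big(|\widehat\theta-\ts|>x\,\delta_N\big)\le2e^{-cx^2}.
\]
\end{thm}

To describe the limit law, define for $k\ge1$
\[
\Gamma_k=\int_0^T\sin(\pi t/T)\,\E\big[\phi_k(X_t)\dot b(\ts,X_t)\big]dt,\qquad u_k=\Gamma_k\Big/\sum_{l\ge1}\Gamma_l^2,
\]
and set
\[
v_0=\int_0^T\sin^2(\pi t/T)\,\E\Big[\sigma^2(X_t)\Big(\sum_{k\ge1}u_k\phi_k(X_t)\Big)^2\Big]dt,\qquad
v_1=4\,\E[\psi_V(\ts)^2]\sum_{k\ge1}p_ku_k^2 .
\]

\begin{thm}[Asymptotic normality in all regimes]\label{th:clt}
The numbers $v_0$ and $v_1$ are well defined, positive and finite. If $N,n\to\infty$ and $Nn\bar\alpha_2\to\infty$, then
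\[
\Big(\frac{v_0}N+\frac{v_1}{Nn\bar\alpha_2}\Big)^{-1/2}(\widehat\theta-\ts)\law\mathcal N(0,1).
\]
\end{thm}

\begin{thm}[Efficiency]\label{th:eff}
If $N,n\to\infty$ and $n\bar\alpha_2\to\infty$, then
\begin{equation}\label{eff}
\sqrt N(\check\theta-\ts)=\frac1{\Sigma_0\sqrt N}\sum_{i=1}^NS^i_T+o_\P(1).
\end{equation}
In particular, $\sqrt N(\check\theta-\ts)\law\mathcal N(0,\Sigma_0^{-1})$.
\end{thm}

Expansion \eqref{eff} is the usual characterization of an efficient estimator when whole paths are observed without privacy \cite[Chapter 8]{vdV}. Theorem 2 of \cite{AGH} displays the variance $2\Sigma_0^{-1}$, but the limits computed in its proof lead to $\Sigma_0^{-1}$. We do not count this factor as a gain. The improvement lies in the hypotheses: $\bar\alpha_2\gg1/n$ replaces $\bar\alpha_2\gg L_n^4(\log n)^2\log L_n$, and the condition $N/n\to0$ disappears.

\begin{thm}[Lower bound]\label{th:lower}
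Consider any interactive mechanism with levels $\alpha_j\ge0$, any estimator $\vartheta$ based on its output, and any initial law $\mu$, which may be known.
\begin{enumerate}
\item[(i)] If $I=[\ts-\eta,\ts+\eta]\subset\Theta$, then
\[
\sup_{\theta\in I}\E_{\theta,\mu}[(\vartheta-\theta)^2]\ge\Big(N\big(1-e^{-A/4}\big)\sup_{\theta\in I}\Sigma(\theta,\mu)+\frac{\pi^2}{\eta^2}\Big)^{-1}.
\]
\item[(ii)] If a sequence of such estimators satisfies \eqref{eff}, then $A\to\infty$.
\end{enumerate}
\end{thm}

Suppose that the levels are comparable and $n\ge n_0$. Theorem \ref{th:rate} and Theorem \ref{th:lower}(i) with $I=\Theta$ give
\begin{equation}\label{minimax}
\inf_{Q,\vartheta}\ \sup_{\theta\in\Theta,\,\mu\in\mathcal K}\E_{\theta,\mu}[(\vartheta-\theta)^2]\ \asymp\ 1\wedge\Big(\frac1N+\frac1{N\sum_j\alpha_j^2}\Big),
\end{equation}
whether $Q$ ranges over non-interactive or interactive mechanisms. By Theorems \ref{th:eff} and \ref{th:lower}(ii), as $N,n\to\infty$, efficiency is possible if and only if $\sum_j\alpha_j^2\to\infty$.

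\subsection{The exact constant when privacy dominates}\label{s:sharp}

\begin{ass}\label{A4}
We have $\alpha_j=\alpha\,a(t_j)$, where $a$ is a fixed positive continuous function on $[0,T]$. Moreover $n\to\infty$, $n\alpha^2\to0$, $\Ne:=Nn\alpha^2\to\infty$, and $\int|x|\,d\mu<\infty$.
\end{ass}

We treat two cases together. If the initial law is known, let $\cV=\{0\}$. If it is unknown, let $\cV$ be the space of finite signed measures on $\R$ with total mass zero. Define
\begin{equation}\label{J}
J=\inf_{\nu\in\cV}\Phi(\nu),\qquad
\Phi(\nu)=\frac1{4T}\int_0^Ta(t)^2\,\big\|\mu\dot P^{\ts}_t+\nu P^{\ts}_t\big\|^2dt .
\end{equation}
Let $\mathcal U_r$ be the set of pairs $(\theta,\mu')$, with $\mu'$ a probability, such that
\[
\mu'-\mu\in\cV\qquad\text{and}\qquad|\theta-\ts|+\int(1+|x|)\,d|\mu'-\mu|\le r .
\]

\begin{thm}[Exact local minimax risk]\label{th:sharp}
Under Assumption \ref{A4}, we have $0<J<\infty$ and the following holds.
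\begin{enumerate}
\item[(i)] For every $r>0$, with the infimum over all interactive mechanisms and all estimators,
\[
\liminf_{N\to\infty}\ \inf_{Q,\vartheta}\ \sup_{(\theta,\mu')\in\mathcal U_r}Nn\alpha^2\,\E_{\theta,\mu'}[(\vartheta-\theta)^2]\ge\frac1J .
\]
\item[(ii)] There are a two-round mechanism and an estimator $\bar\theta$, which depend on no unknown quantity, such that $\sqrt{Nn\alpha^2}\,(\bar\theta-\ts)\law\mathcal N(0,1/J)$ and
\[
\lim_{r\to0}\ \limsup_{N\to\infty}\ \sup_{(\theta,\mu')\in\mathcal U_r}Nn\alpha^2\,\E_{\theta,\mu'}[(\bar\theta-\theta)^2]=\frac1J .
\]
\end{enumerate}
\end{thm}

In this regime only the one-dimensional marginals matter. The constant $J$ is a squared distance from their derivative in $\theta$ to the perturbations that a change of initial law can produce.

For example, let $b(\theta,x)=\theta$, $\sigma=1$ and $a=1$, and let $X_0=0$ be known. Then $\|\mu\dot P_t\|=\E|W_t|=\sqrt{2t/\pi}$, so the optimal variance is $4\pi/(TNn\alpha^2)$. This drift is polynomial in $\theta$, which is the case where \cite[Theorem 4]{AGH} gives a variance of order $(\log n)^2/(N\alpha^2)$.

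\subsection{Rates under an effective privacy constraint}

The whole record of one individual is private at level $\sum_j\alpha_j$. When this sum is held fixed, the rate reached in \cite[Section 3.4]{AGH} is at best $N^{1/6}$, for $N\asymp n^3$.

\begin{cor}\label{cor}
Let $0<\alpha_{\rm eff}\le1$, and let $n$ exceed a constant depending on $\mathcal K$.
\begin{enumerate}
\item[(i)] If $\alpha_j=\alpha_{\rm eff}/n$, the minimax risk in \eqref{minimax} is of order $1\wedge n/(N\alpha_{\rm eff}^2)$.
\item[(ii)] Its infimum over all $\alpha_j\ge0$ with $\sum_j\alpha_j\le\alpha_{\rm eff}$ is of order $1\wedge1/(N\alpha_{\rm eff}^2)$.
\end{enumerate}
\end{cor}

For $N\asymp n^3$, equal levels therefore give the rate $N^{1/3}$. Spending the budget on a bounded number of dates gives $N^{1/2}$.

\section{Concluding remarks}\label{s:concl}

The table summarizes the results for equal levels $\alpha$, when $N$, $n$ and $Nn\alpha^2$ tend to infinity.

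\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|c|c|}
\hline
&$n\alpha^2\to\infty$&$n\alpha^2\asymp1$&$n\alpha^2\to0$\\
\hline
Optimal rate&$\sqrt N$&$\sqrt N$&$\sqrt{Nn\alpha^2}$\\
Rate reached without interaction&yes&yes&yes\\
Non-private efficiency&attained&impossible&impossible\\
Optimal asymptotic variance&$\Sigma_0^{-1}$&not identified&$J^{-1}$\\
Condition on $N\Delta_n$&none&none&none\\
\hline
\end{tabular}
\end{center}

Every release in our procedures uses a single observation, whereas the lower bounds allow two consecutive ones. Mechanisms based on one date were set aside in \cite{AGH} because they were expected to be less accurate. They lose nothing in the rate, nor in the two constants of the table.

Some questions remain open. We do not identify the best constant when $n\alpha^2\asymp1$. We do not know whether one non-interactive mechanism can attain $J^{-1}$ at all parameter values. For levels that are not comparable, our upper and lower bounds remain valid but need not match. Finally, we use the fact that every continuous function on $\R$ is a derivative, so a non-gradient drift in higher dimension would need another argument.

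\appendix

\section{Preliminary results}\label{a:tools}

\subsection{Two classical inequalities}

\emph{Pinelis' inequality} \cite[Theorem 3.5]{Pin}. Let $(d_l)$ be martingale differences in a separable Hilbert space, with $\|d_l\|\le c_l$ for constants $c_l$. Then
\begin{equation}\label{pin}
\P\Big(\Big\|\sum_ld_l\Big\|\ge x\Big)\le2\exp\Big(-\frac{x^2}{2\sum_lc_l^2}\Big).
\end{equation}

\noindent\emph{The van Trees inequality} \cite{GL}, with a squared cosine prior. Let $p_\theta$, $\theta\in I=[\ts-\eta,\ts+\eta]$, be densities with respect to a probability measure. Suppose that they are bounded above and away from zero, and $C^1$ in $\theta$ with bounded derivative. If $\mathcal I(\theta)$ is their Fisher information, every estimator satisfies
\begin{equation}\label{vt}
\sup_{\theta\in I}\E_\theta[(\vartheta-\theta)^2]\ge\Big(\sup_I\mathcal I+\pi^2/\eta^2\Big)^{-1}.
\end{equation}

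\subsection{Technical lemmas}

\begin{lemma}\label{l:sg}
The following holds uniformly in $\theta\in\Theta$, $x,y\in\R$ and $0<t\le t+h\le T$.
\begin{enumerate}
\item[(i)] The map $\theta\mapsto P^\theta_t(x,\cdot)$ is $C^3$ for the norm $\|\cdot\|$, with bounded derivatives, and $\|\dot P^\theta_t(x,\cdot)\|\le C\sqrt t$. For a bounded functional $F$ of the path, $\theta\mapsto\E_{\theta,\mu}F$ is $C^1$ with derivative $\E_{\theta,\mu}[FS_T]$.
\item[(ii)] The law $P^\theta_t(x,\cdot)$ is equivalent to Lebesgue measure, and
\[
\|P^\theta_{t+h}(x,\cdot)-P^\theta_t(y,\cdot)\|\le Ct^{-1/2}\big(|x-y|^{1/2}+h^{1/4}\big).
\]
\item[(iii)] $\|\dot P^\theta_{t+h}(x,\cdot)-\dot P^\theta_t(y,\cdot)\|\le C\big(|x-y|^{1/2}+h^{1/4}\big)$.
\end{enumerate}
\end{lemma}

Put $\beta(\theta,x)=\int_0^1\dot b(\theta+u(\ts-\theta),x)\,du$, so that $b(\ts,\cdot)-b(\theta,\cdot)=(\ts-\theta)\beta(\theta,\cdot)$.

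\begin{lemma}\label{l:est}
Let $(w,f)$ be a test pair. Then \eqref{small} holds. Under $\P_{\ts,\mu}$ we have $\E G(\ts)=0$ and, uniformly in $\ts$, $\mu$ and $\theta$,
\begin{align}
\Big\|G(\ts)-\int_0^Tw(t)\sigma(X_t)\partial_xf(\ts,X_t)\,dW_t\Big\|_{L^2}&\le C\|(w,f)\|_*\,n^{-1/2},\label{mart}\\
\big|\E G(\theta)-(\ts-\theta)\gamma(\theta)\big|&\le C\|(w,f)\|_*\,n^{-1/2}|\theta-\ts|,\label{mean}
\end{align}
where $\gamma(\theta)=\int_0^Tw(t)\E[\partial_xf(\theta,X_t)\beta(\theta,X_t)]\,dt$.
\end{lemma}

Let $m_k(\theta)=\E G_k(\theta)=\E\widehat G_k(\theta)$. By \eqref{small}, $|m_k''|\le p_k$. Define
\[
E_{n,N}=\max_{r\in\{0,1\}}\ \sup_{\theta\in\Theta}\Big(\sum_{k\ge0}\big|\widehat G^{(r)}_k(\theta)-m^{(r)}_k(\theta)\big|^2\Big)^{1/2}.
\]

\begin{lemma}\label{l:dev}
There is an absolute constant $c>0$ such that $\P(E_{n,N}>x\delta_N)\le2e^{-cx^2}$ for all $x>0$.
\end{lemma}

The last lemma concerns the discrete version of \eqref{J}. For a finite signed measure $\rho$, let
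\[
J_n(\theta,\rho)=\inf_{\nu\in\cV}\frac1{n\alpha^2}\sum_{j=1}^n\kappa_j^2\,\big\|\rho\dot P^\theta_{t_j}+\nu P^\theta_{t_j}\big\|^2 .
\]

\begin{lemma}\label{l:J}
Under Assumption \ref{A4}, $0<J<\infty$. If $\theta_N\to\ts$ and $\sup_{t\le T}\|\rho_N\dot P^{\theta_N}_t-\mu\dot P^{\ts}_t\|\to0$, then $J_n(\theta_N,\rho_N)\to J$.
\end{lemma}

\section{Proof of main results}\label{a:main}

In the first two proofs, $\widehat G=(\widehat G_k)_{k\ge1}$ and $m=(m_k)_{k\ge1}$. We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the norm and the inner product of $\ell^2$.

\subsection{Consistency and rate}

\begin{proof}[Proof of Theorem \ref{th:rate}]
The finite measure $\bar\mu=\int_0^T\sin(\pi t/T)\,\mu P^{\ts}_t\,dt$ is equivalent to Lebesgue measure by Lemma \ref{l:sg}. Let $\Gamma(\theta)$ be the sequence with entries $\int\phi_k\,\beta(\theta,\cdot)\,d\bar\mu$, $k\ge1$. These entries are bounded by $Cp_k$, and $\Gamma(\ts)=(\Gamma_k)_{k\ge1}$. By \eqref{mean},
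\begin{equation}\label{lin}
|m(\theta)-(\ts-\theta)\Gamma(\theta)|\le Cn^{-1/2}|\theta-\ts| .
\end{equation}

The function $\beta(\theta,\cdot)$ is continuous, and it is not identically zero by Assumption \ref{A3}. Thus $\beta(\theta,\cdot)\bar\mu$ is a non-zero finite measure. Since the $\phi_k$ span a dense subspace of $C_0(\R)$, we get $\Gamma(\theta)\ne0$.

By Lemma \ref{l:sg}(i)--(ii) and dominated convergence, $\Gamma(\theta)$ is jointly continuous in $(\theta,\ts,\mu)$ on the compact set $\Theta^2\times\mathcal K$. So $|\Gamma(\theta)|\ge2c_0$ on this set, for some $c_0>0$. By \eqref{lin}, there is $n_0$ such that $|m(\theta)|\ge c_0|\theta-\ts|$ for $n\ge n_0$. As $m(\ts)=0$,
\[
c_0|\widehat\theta-\ts|\le|\widehat G(\widehat\theta)|+E_{n,N}\le|\widehat G(\ts)|+E_{n,N}\le2E_{n,N}.
\]
Lemma \ref{l:dev} completes the proof.
\end{proof}

\subsection{Asymptotic normality}

\begin{proof}[Proof of Theorem \ref{th:clt}]
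Write $\Gamma=\Gamma(\ts)\ne0$ and $u=\Gamma/|\Gamma|^2$. Clearly $0<v_1<\infty$ and $v_0<\infty$. Also $v_0>0$, because $\int\dot b(\ts,\cdot)\sum_ku_k\phi_k\,d\bar\mu=1$.

\medskip\noindent\textbf{Step 1: linearization.}
We have $\delta_N\to0$ and $\widehat\theta-\ts=O_\P(\delta_N)$. By \eqref{lin}, $m'(\ts)\to-\Gamma$. Since $|m''|\le1$ and $E_{n,N}=O_\P(\delta_N)$, it follows that $\widehat G'=-\Gamma+o_\P(1)$ uniformly between $\ts$ and $\widehat\theta$. With probability tending to one, $\widehat\theta$ is an interior point, and then
\[
0=\langle\widehat G'(\widehat\theta),\widehat G(\widehat\theta)\rangle
=\big\langle-\Gamma+o_\P(1),\ \widehat G(\ts)-(\widehat\theta-\ts)(\Gamma+o_\P(1))\big\rangle .
\]
As $\widehat G(\ts)=O_\P(\delta_N)$, we obtain
\[
\widehat\theta-\ts=\frac1N\sum_{i=1}^N\zeta^i+o_\P(\delta_N),\qquad \zeta^i=\sum_{j=1}^n\sum_{k\ge1}u_kY^i_{j,k}(\ts).
\]

\noindent\textbf{Step 2: the limit.}
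The $\zeta^i$ are i.i.d.\ and exactly centered. We have $\E[\zeta^1\mid X^1]=\sum_ku_kG_k(\ts)$, whose variance tends to $v_0$ by \eqref{mart}. Given $X^1$, the $n$ terms of $\zeta^1$ are independent. The $j$th has second moment $v_1/(4n^2\kappa_j^2)$ and mean $O(1/n)$. By \eqref{kappa},
\[
\Var\zeta^1=v_0+v_1/\bar A+o(1).
\]
Lemma \ref{l:dev} for a single individual gives $\E[(\zeta^1)^4]\le C(1+1/\bar A)^2$, which is $O((\Var\zeta^1)^2)$. Lyapunov's central limit theorem applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:eff}]
Here $\varepsilon\to0$ and $\varepsilon^{-2}(\delta_N+n^{-1/2}+\bar A^{-1/2})\to0$. Let $H=2C_0C_1\varepsilon^{-2}\widehat G_0$, which corresponds to the pair $(w_0,f^\varepsilon)$. Replacing $\widehat G_0$ by $H$ does not change $\check\theta$.

By \eqref{mean} and dominated convergence,
\[
(\E H)'(\ts)=-\int_0^Tw_0(t)\,\E[(\partial_xf^\varepsilon\,\dot b)(\ts,X_t)]\,dt+O(\varepsilon^{-2}n^{-1/2})\longrightarrow-\Sigma_0 .
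\]
Moreover $|(\E H)''|\le C\varepsilon^{-2}$ and $\sup_\Theta|H'-(\E H)'|\le C\varepsilon^{-2}E_{n,N}$. Hence $H'=-\Sigma_0+o_\P(1)$ uniformly between $\ts$ and $\widehat\theta$. The mean value theorem gives
\begin{equation}\label{onestep}
\check\theta-\ts=\frac{H(\ts)}{\Sigma_0+o_\P(1)}+o_\P(1)\,(\widehat\theta-\ts),
\end{equation}
and the last term is $o_\P(N^{-1/2})$ by Theorem \ref{th:rate}.

Write $H(\ts)=N^{-1}\sum_iH^i$, where $H^i$ is the contribution of individual $i$. The variables $H^i-S^i_T$ are i.i.d.\ and centered. By \eqref{kappa} and \eqref{mart},
\[
\|H^1-S^1_T\|_{L^2}\le C\varepsilon^{-2}\big(\bar A^{-1/2}+n^{-1/2}\big)+\Big\|\int_0^T\Big(w_0(t)\sigma\partial_xf^\varepsilon-\frac{\dot b}\sigma\Big)(\ts,X_t)\,dW_t\Big\|_{L^2}.
\]
The right-hand side tends to zero. So $\sqrt NH(\ts)-N^{-1/2}\sum_iS^i_T\to0$ in $L^2$, and \eqref{eff} follows from \eqref{onestep}.
\end{proof}

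\subsection{Lower bounds}

\subsubsection{The information of the public sample}

Fix an interactive mechanism and let $Z$ be the list of all its outputs. Let $\nu$ be a signed measure of mass zero with $2\eta\|\nu\|\le1$. For $\theta\in I=[\ts-\eta,\ts+\eta]$ we use the initial law
\begin{equation}\label{path}
\mu_\theta=(1-2\eta\|\nu\|)\mu+2\eta|\nu|+(\theta-\ts)\nu .
\end{equation}
This is a probability, and $\mu_\theta\ge\eta|\nu|$. Let $\mathsf P$ be the law of one path under $(\theta,\mu_\theta)$. By Lemma \ref{l:sg}(i), $\partial_\theta\mathsf P[F]=\mathsf P[FS]$ for bounded $F$, where
\[
S=\frac{d\nu}{d\mu_\theta}(X_0)+S_T .
\]
The first term is bounded by $1/\eta$.

By \eqref{ldp}, each kernel has a jointly measurable density $q(z\mid y)\in[e^{-\alpha_j},e^{\alpha_j}]$ with respect to its own value at $y=(0,0)$. We leave the dependence on earlier outputs implicit. Chaining these reference kernels defines a probability $\mathsf R$.

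Given the paths, $Z$ has an $\mathsf R$-density of the form $\prod_iq^i(z\mid X^i)$, and the same holds for every initial segment of $Z$. This has two consequences. The paths are independent given any initial segment, and the conditional law of $X^i$ changes only at the releases of individual $i$.

The density $\prod_i\mathsf P[q^i(z\mid\cdot)]$ of $Z$ satisfies the conditions of \eqref{vt}. Its score is $\E[\sum_iS^i\mid Z]$. By conditional independence, its Fisher information is
\begin{equation}\label{info}
\mathcal I(\theta)=\sum_{i=1}^N\big(\Var S^i-\E\Var(S^i\mid Z)\big)=\sum_{i=1}^N\E\big[\E[S^i\mid Z]^2\big].
\end{equation}

\subsubsection{Proof of Theorem \ref{th:lower}}
\begin{proof}
Take $\nu=0$. If $r\in[e^{-\alpha},e^\alpha]$, then $(\sqrt r-e^{-\alpha/2})(e^{\alpha/2}-\sqrt r)\ge0$, that is, $2\cosh(\alpha/2)\sqrt r\ge1+r$. Applying this to a likelihood ratio and integrating, we get
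\[
\int\sqrt{dQ^i_j(\cdot\mid y)\,dQ^i_j(\cdot\mid y')}\ge\frac1{\cosh(\alpha_j/2)}\ge e^{-\alpha_j^2/8}.
\]

Fix $i$ and condition on the other paths $X^{-i}$. Let $k_x$ be the density of $Z$ when $X^i=x$, and let $\bar k=\int k_x\,\mathsf P(dx)$. Integrate $\sqrt{k_xk_{x'}}$ over the outputs, from the last to the first. A release of another individual contributes the factor $1$, and release $(i,j)$ contributes at least $e^{-\alpha_j^2/8}$. By the Cauchy--Schwarz inequality,
\[
\int\frac{k_xk_{x'}}{\bar k}\,d\mathsf R\ge\Big(\int\sqrt{k_xk_{x'}}\,d\mathsf R\Big)^2\ge e^{-A/4}.
\]
Therefore
\begin{align*}
\E\big[\Var(S^i\mid Z,X^{-i})\mid X^{-i}\big]
&=\frac12\iint(S(x)-S(x'))^2\Big(\int\frac{k_xk_{x'}}{\bar k}\,d\mathsf R\Big)\mathsf P(dx)\mathsf P(dx')\\
&\ge e^{-A/4}\,\Sigma(\theta,\mu).
\end{align*}
It follows that $\E\Var(S^i\mid Z)\ge e^{-A/4}\Sigma(\theta,\mu)$. By \eqref{info}, $\mathcal I(\theta)\le N(1-e^{-A/4})\Sigma(\theta,\mu)$, and \eqref{vt} gives (i).

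For (ii), let $U_N=N^{-1/2}\sum_iS^i_T$, and let $U_N'$ be a conditionally independent copy of $U_N$ given $Z$. Under \eqref{eff}, $U_N$ differs by $o_\P(1)$ from a function of $Z$. So $U_N-U'_N\to0$ in probability. This difference is bounded in $L^4$, hence it tends to zero in $L^2$. On the other hand,
\[
\E[(U_N-U_N')^2]=2\,\E\Var(U_N\mid Z)\ge2e^{-A/4}\Sigma_0 .
\]
Thus $A\to\infty$.
\end{proof}

\subsubsection{Proof of Theorem \ref{th:sharp}(i)}
\begin{proof}
The bounds $0<J<\infty$ are part of Lemma \ref{l:J}. Fix a compactly supported $\nu\in\cV$, and take $\eta$ so small that the family \eqref{path} lies in $\mathcal U_r$. In Steps 1 and 2, constants may depend on $\nu$ and $\eta$, but not on $\theta\in I$ or on the mechanism. Recall that $A\to0$.

\medskip\noindent\textbf{Step 1: one release.}
Fix $i$. The conditional expectations of $S^i$ given the initial segments of $Z$ form a martingale. It starts from $0$ and moves only at the releases $(i,j)$. Let $d_j$ be its increment at release $(i,j)$.

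Let $\lambda\,\mathsf P$ be the conditional law of $X^i$ just before this release. Put $Y=(X_{t_{j-1}},X_{t_j})$ and $\bar q(z)=\mathsf P[\lambda\,q(z\mid Y)]$. Define two signed measures of mass zero on $\R^2$ by
\[
\rho(g)=\mathsf P\big[\lambda\,(S-\mathsf P[\lambda S])\,g(Y)\big],\qquad\rho_0(g)=\mathsf P[S\,g(Y)] .
\]
By Bayes' formula, $d_j=\rho(q(z\mid\cdot))/\bar q(z)$ when the output is $z$. By \eqref{ldp} and Fubini's theorem, for almost every $z$, the essential oscillation of $q(z\mid Y)$ is at most $(e^{\alpha_j}-1)\bar q(z)$. Hence
\begin{equation}\label{dj}
|d_j|\le\tfrac12(e^{\alpha_j}-1)\|\rho\| .
\end{equation}

\noindent\textbf{Step 2: earlier releases hardly matter.}
Since $\mathsf P[S]=0$,
\[
\|\rho-\rho_0\|\le2\,\mathsf P\big[|S|\,|\lambda-1|\big]\le C\,\mathsf P[(\lambda-1)^2]^{1/2}.
\]
The release multiplies $\lambda$ by $q(z\mid Y)/\bar q(z)$, and $z$ has conditional density $\bar q$ given the earlier outputs. For a fixed path, this factor has conditional mean $1$ and lies almost surely in $[e^{-\alpha_j},e^{\alpha_j}]$. Its conditional second moment is therefore at most $1+(e^{\alpha_j}-1)^2$. By induction,
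\[
\E\,\mathsf P[(\lambda-1)^2]\le\prod_{l=1}^n\big(1+(e^{\alpha_l}-1)^2\big)-1\le CA .
\]

To bound $\|\rho_0\|$, split $S$ at the times $t_{j-1}$ and $t_j$. The part $S_T-S_{t_j}$ contributes nothing, and $S_{t_j}-S_{t_{j-1}}$ contributes at most $C\sqrt{\Delta_n}$. Let $\tilde g(x)=\int g(x,x')P^\theta_{\Delta_n}(x,dx')$. By the Markov property, the remaining part contributes $(\mu_\theta\dot P^\theta_{t_{j-1}}+\nu P^\theta_{t_{j-1}})(\tilde g)$. With \eqref{dj} and Minkowski's inequality, we obtain
\[
\E[d_j^2]\le\tfrac14(e^{\alpha_j}-1)^2\Big(\big\|\mu_\theta\dot P^\theta_{t_{j-1}}+\nu P^\theta_{t_{j-1}}\big\|+C\sqrt{\Delta_n}+C\sqrt A\Big)^2 .
\]

\noindent\textbf{Step 3: summation.}
By Lemma \ref{l:sg}(i), replacing $(\theta,\mu_\theta)$ by $(\ts,\mu)$ changes the last norm by at most $C_\nu\eta$, where $C_\nu$ does not depend on $\eta$. The function $t\mapsto\|\mu\dot P^{\ts}_t+\nu P^{\ts}_t\|$ is bounded and continuous on $(0,T]$. Since $\E[\E[S^i\mid Z]^2]=\sum_j\E[d_j^2]$, formula \eqref{info} yields
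\[
\limsup_{N\to\infty}\ \sup_Q\ \sup_{\theta\in I}\frac{\mathcal I(\theta)}{\Ne}\le\frac1{4T}\int_0^Ta(t)^2\big(\|\mu\dot P^{\ts}_t+\nu P^{\ts}_t\|+C_\nu\eta\big)^2dt .
\]
Apply \eqref{vt}, use $\Ne\to\infty$, and then let $\eta\to0$. The limit inferior in the statement is at least $1/\Phi(\nu)$. Compactly supported measures are dense in $\cV$ and $\Phi$ is continuous, so it is at least $1/J$.
\end{proof}

\subsection{Proof of Theorem \ref{th:sharp}(ii)}
\begin{proof}
We work under $\P_{\theta,\mu'}$, where $(\theta,\mu')$ depends on $N$ and belongs to $\mathcal U_{r_N}$ for an arbitrary sequence $r_N\to0$. It suffices to prove that $\sqrt{\Ne}(\bar\theta-\theta)$ converges to $\mathcal N(0,1/J)$ together with its second moment. The laws $\mu'$ have bounded first moments, so they lie in a weakly compact set.

Split the individuals into two groups of size $N_0=\lceil N\Ne^{-1/20}\rceil$ and a third group of size $N_1\sim N$. The first two groups form the first round. Every sign released below at step $j$ has conditional mean in $[-\kappa_j,\kappa_j]$, so \eqref{ldp} holds as in Lemma \ref{l:ldp}. Unused releases are constant.

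\medskip\noindent\textbf{Step 1: preliminary estimators.}
The first group follows Section \ref{s:mech}. Let $\tilde\theta$ be the resulting $\widehat\theta$, rounded down to a multiple of $1/\Ne$. We have $\delta_{N_0}^2\le C\Ne^{-19/20}$. By Theorem \ref{th:rate}, outside an event of probability $o(1/\Ne)$,
\begin{equation}\label{pil1}
|\tilde\theta-\theta|\le\Ne^{-23/50}.
\end{equation}

If the initial law is known, put $\tilde\mu=\mu$. Otherwise, let
\[
M=\lceil\Ne^{1/10}\rceil,\qquad\Xi=\{l/M:l\in\mathbb Z,\ |l|\le M^2\},\qquad n'=\lceil n/M^2\rceil,
\]
and let $[x]$ be a nearest point of $\Xi$ to $x$. For $j\le n'$, each member of the second group publishes a uniform point $\xi^i_j\in\Xi$ and a sign $B^i_j$ with conditional mean $\kappa_j\mathbf 1\{[X^i_{t_{j-1}}]=\xi^i_j\}$. The signed measure
\[
\tilde\mu=\frac{|\Xi|}{N_0n'}\sum_{i,j}\frac{B^i_j}{\kappa_j}\,\delta_{\xi^i_j}
\]
has as its expectation the average of the laws of $[X_{t_{j-1}}]$, $j\le n'$.

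Apply \eqref{pin} in $\R^\Xi$, revealing first the paths and then the releases. The sum of the squared bounds is at most
\[
C\Big(\frac1{N_0}+\frac{M^4}{N_0n'\alpha^2}\Big)\le CM^6\Ne^{-19/20}.
\]
The norm $\|\cdot\|$ is at most $CM$ times the Euclidean norm, and $M^8\Ne^{-19/20}\le C\Ne^{-3/20}$. Thus $\|\tilde\mu-\E\tilde\mu\|\le\Ne^{-1/20}$ outside an event of probability $o(1/\Ne)$.

For $s=t_{j-1}\le T/M^2$, the standard moment bounds give $\E|X_s-X_0|\le C/M$ and $\P(|X_s|>M)\le C/M$. Hence $\E[1\wedge|[X_s]-X_0|^{1/2}]\le CM^{-1/2}$. By Lemma \ref{l:sg}(i) and (iii), outside the same event,
\begin{equation}\label{pil2}
\sup_{t\le T}\big\|(\tilde\mu-\mu')\dot P^{\tilde\theta}_t\big\|\le C\Ne^{-1/20}.
\end{equation}

Let $\Omega_N$ be the event where \eqref{pil1} and \eqref{pil2} hold. By Lemmas \ref{l:sg}(i) and \ref{l:J}, $\tilde J:=J_n(\tilde\theta,\tilde\mu)$ converges to $J$ uniformly on $\Omega_N$.

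\medskip\noindent\textbf{Step 2: the second round.}
If $\tilde J=0$, put $\bar\theta=\tilde\theta$. Otherwise, equip $L^1(\R)^n$ with the norm $(\sum_j\kappa_j^2\|\rho_j\|^2)^{1/2}$. By Lemma \ref{l:sg}, this space contains the point $(\tilde\mu\dot P^{\tilde\theta}_{t_j})_j$ and the subspace $\{(\nu P^{\tilde\theta}_{t_j})_j:\nu\in\cV\}$. Their distance is $(n\alpha^2\tilde J)^{1/2}$. The Hahn--Banach theorem provides bounded Borel functions $h_1,\dots,h_n$ such that
\begin{equation}\label{hb}
\sum_j\nu P^{\tilde\theta}_{t_j}h_j=0\quad(\nu\in\cV),\qquad
\sum_j\tilde\mu\dot P^{\tilde\theta}_{t_j}h_j=1,\qquad
\sum_j\frac{\|h_j\|_\infty^2}{\kappa_j^2}=\frac1{n\alpha^2\tilde J}.
\end{equation}
The pair $(\tilde\theta,\tilde\mu)$ takes finitely many values, so this choice is measurable.

The number $c_h=\sum_j\mu'P^{\tilde\theta}_{t_j}h_j$ is known to the statistician. Indeed, either $\mu'$ is known, or the first identity in \eqref{hb} shows that $c_h$ does not depend on $\mu'$.

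Each member of the third group publishes signs $B^i_j$ with conditional means $\kappa_jh_j(X^i_{t_j})/\|h_j\|_\infty$, where $0/0=0$. We let $\bar\theta$ be the projection on $\Theta$ of
\[
\theta^\circ=\tilde\theta-c_h+\frac1{N_1}\sum_i\zeta^i,\qquad\zeta^i=\sum_j\frac{\|h_j\|_\infty}{\kappa_j}B^i_j .
\]

\noindent\textbf{Step 3: bias and variance.}
Condition on the first round, on the event $\Omega_N$. By \eqref{hb} and the Cauchy--Schwarz inequality, $\sum_j\|h_j\|_\infty\le C$. The conditional bias of $\theta^\circ$ is
\[
\tilde\theta-\theta+\sum_j\mu'(P^\theta_{t_j}-P^{\tilde\theta}_{t_j})h_j
=(\theta-\tilde\theta)\sum_j(\mu'-\tilde\mu)\dot P^{\tilde\theta}_{t_j}h_j+O(|\theta-\tilde\theta|^2),
\]
where we used Lemma \ref{l:sg}(i) and the second identity in \eqref{hb}. By \eqref{pil1} and \eqref{pil2}, the bias is $O(\Ne^{-51/100})=o(\Ne^{-1/2})$.

Given $X^i$, the variable $\zeta^i$ has mean $\sum_jh_j(X^i_{t_j})=O(1)$ and variance $\sum_j(\|h_j\|^2_\infty/\kappa_j^2-h_j(X^i_{t_j})^2)$. Therefore
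\[
\Var\zeta^i=\frac1{n\alpha^2\tilde J}+O(1)=\frac{1+o(1)}{n\alpha^2J}.
\]
By \eqref{pin}, the centered fourth moment of $\zeta^i$ is $O((n\alpha^2)^{-2})$. Lyapunov's theorem shows that the conditional law of $\sqrt{\Ne}(\theta^\circ-\theta)$ tends to $\mathcal N(0,1/J)$. Its second moment tends to $1/J$, and both limits are uniform on $\Omega_N$.

The projection does not increase the error, and it is inactive with probability tending to one. So both limits hold for $\bar\theta$. Finally, $|\bar\theta-\theta|\le1$ and $\Ne\P(\Omega_N^c)\to0$, which completes the proof.
\end{proof}

\subsection{Proof of Corollary \ref{cor}}
\begin{proof}
Part (i) is \eqref{minimax}. The lower bound in (ii) follows from Theorem \ref{th:lower}, since $A\le\alpha_{\rm eff}^2$.

For the upper bound, note that Theorem \ref{th:rate} holds for every grid $0=t_0<\dots<t_n=T$ with steps at most $2T/n$. It suffices to replace $P^\theta_{\Delta_n}$ by $P^\theta_{t_{j+1}-t_j}$ in \eqref{gj} for $j<n$, because the proof of Lemma \ref{l:est} uses only an upper bound on the steps. Let $n_0$ be the threshold for such grids. For $n\ge n_0$, apply the theorem to the dates $t_{\lfloor ln/n_0\rfloor}$, $1\le l\le n_0$, each with level $\alpha_{\rm eff}/n_0$.
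\end{proof}

\section{Proof of preliminary results}\label{a:prelim}

\subsection{Proof of Lemma \ref{l:sg}}
\begin{proof}
(i) Let $\mathbb Q_x$ be the law of the solution of $dX=\sigma(X)\,dW^0$ started at $x$. By Girsanov's theorem, the law of \eqref{sde} on $[0,t]$ has density $e^{\ell_t(\theta)}$ with respect to $\mathbb Q_x$, where
\[
\ell_t(\theta)=\int_0^t\frac{b(\theta,X_s)}{\sigma(X_s)}\,dW^0_s-\frac12\int_0^t\frac{b(\theta,X_s)^2}{\sigma(X_s)^2}\,ds .
\]
The map $\theta\mapsto b(\theta,\cdot)/\sigma$ is $C^3$ for the supremum norm. By the Burkholder--Davis--Gundy inequality, $\theta\mapsto\ell_t(\theta)$ is $C^3$ in every $L^q(\mathbb Q_x)$, $q<\infty$, with bounds uniform in $x$ and $t$. All exponential moments of $\ell_t(\theta)$ are uniformly bounded, so the same holds for $e^{\ell_t(\theta)}$ by H\"older's inequality. Since $\dot\ell_t=S_t$ and $\E|S_t|\le C\sqrt t$, part (i) follows.

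(ii) We drop $\theta$ from the notation. Let $\Lambda(x)=\int_0^xdy/\sigma(y)$. As $\sigma$ grows at most linearly, $\Lambda$ is a $C^1$ diffeomorphism of $\R$, and $\Lambda'$ is bounded and Lipschitz. The It\^o--Tanaka and occupation formulas give
\[
d\Lambda(X_t)=dW_t+(b/\sigma-\sigma'/2)(X_t)\,dt,
\]
where $\sigma'$ is a bounded version of the derivative of $\sigma$. This drift is bounded. By Girsanov's theorem, the law of $\Lambda(X_s)$ started from $X_0=x$ is equivalent to $\mathcal N(\Lambda(x),s)$ and lies within $C\sqrt s$ of it in norm. This proves the first claim.

Put $d=|\Lambda(x)-\Lambda(y)|\le C|x-y|$. Markov kernels contract $\|\cdot\|$, so for $0<s\le t$,
\[
\|P_t(x,\cdot)-P_t(y,\cdot)\|\le C\sqrt s+d/\sqrt s .
\]
Taking $s=d$, we obtain
\begin{equation}\label{hol}
\|P_t(x,\cdot)-P_t(y,\cdot)\|\le C\sqrt d\qquad\text{if }d\le t .
\end{equation}
For $d>t$ the norm is at most $2$. In all cases it is at most $C\sqrt{d/t}$. Next,
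\[
P_{t+h}(x,\cdot)-P_t(x,\cdot)=\E_x[P_t(X_h,\cdot)-P_t(x,\cdot)],
\]
and $\E_x|\Lambda(X_h)-\Lambda(x)|^{1/2}\le Ch^{1/4}$. This gives (ii).

(iii) Differentiating the semigroup property gives $\dot P_{s+u}=\dot P_sP_u+P_s\dot P_u$. If $d\le t$, apply it with $s=d$ and $u=t-d$. By (i) and \eqref{hol}, $\|\dot P_t(x,\cdot)-\dot P_t(y,\cdot)\|\le C\sqrt d$. If $d>t$, the same bound follows from (i). Finally,
\[
\dot P_{t+h}(x,\cdot)-\dot P_t(x,\cdot)=\dot P_hP_t(x,\cdot)+\E_x[\dot P_t(X_h,\cdot)-\dot P_t(x,\cdot)]
\]
has norm at most $Ch^{1/4}$.
\end{proof}

\subsection{Proof of Lemma \ref{l:est}}
\begin{proof}
By homogeneity, assume $\|(w,f)\|_*=1$. Write $f$ for $f(\theta,\cdot)$. Dynkin's formula gives
\[
g_j=(w(t_{j-1})-w(t_j))f-w(t_j)\int_0^{\Delta_n}P^\theta_s\mathsf L_\theta f\,ds .
\]
The function $\mathsf L_\theta f$ and its first three derivatives in $\theta$ are bounded by $C$. So \eqref{small} follows from Lemma \ref{l:sg}(i) and the Leibniz rule. The identity $\E G(\ts)=0$ follows from \eqref{G}.

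For $\theta=\ts$, It\^o's formula shows that the $j$th bracket in \eqref{G} equals
\[
\int_{t_j}^{t_{j+1}}(\sigma\partial_xf)(X_s)\,dW_s+\xi_j-\E[\xi_j\mid\mathcal F_{t_j}],\qquad\xi_j=\int_{t_j}^{t_{j+1}}\mathsf L_{\ts}f(X_s)\,ds,
\]
where $(\mathcal F_t)$ is the filtration of the path. The variables $\xi_j-\E[\xi_j\mid\mathcal F_{t_j}]$ are martingale differences bounded by $C/n$. Their weighted sum is thus $O(n^{-1/2})$ in $L^2$. Replacing $w(t_j)$ by $w(s)$ in the stochastic integrals costs $O(1/n)$ in $L^2$. This proves \eqref{mart}.

For general $\theta$, we have $\E G(\theta)=\sum_jw(t_j)\,\mu P^{\ts}_{t_j}(P^{\ts}_{\Delta_n}-P^\theta_{\Delta_n})f$. By Dynkin's formula,
\[
(P^{\ts}_{\Delta_n}-P^\theta_{\Delta_n})f=(\ts-\theta)\int_0^{\Delta_n}P^{\ts}_s(\beta\,\partial_xf)\,ds+\int_0^{\Delta_n}(P^{\ts}_s-P^\theta_s)\mathsf L_\theta f\,ds .
\]
By Lemma \ref{l:sg}(i), the last term is bounded by $C|\theta-\ts|\Delta_n^{3/2}$. Sum over $j$ and replace $w(t_j)$ by $w(t_j+s)$ in the first term, at a cost of $C|\theta-\ts|/n$. This gives \eqref{mean}.
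\end{proof}

\subsection{Proof of Lemma \ref{l:dev}}
\begin{proof}
We work in the Sobolev space $\mathbb H=H^2(\Theta;\ell^2)$, a separable Hilbert space that embeds continuously in $C^1(\Theta;\ell^2)$. The function $\psi_V$ is bounded in $H^2(\Theta)$ uniformly in $V$. Hence $Y^i_j=(Y^i_{j,k})_{k\ge0}$ satisfies $\|Y^i_j\|_{\mathbb H}\le C/(n\kappa_j)$.

By Lemma \ref{l:ldp} and \eqref{small}, the variable $G^i=\sum_j\E[Y^i_j\mid X^i]$ satisfies $\|G^i\|_{\mathbb H}\le C$. Now
\[
(\widehat G_k-m_k)_{k\ge0}=\frac1N\sum_i(G^i-\E G^i)+\frac1N\sum_{i,j}\big(Y^i_j-\E[Y^i_j\mid X^i]\big).
\]
This is a sum of martingale differences if we reveal first the paths and then the releases. By \eqref{kappa}, the sum of their squared bounds is at most $C\delta_N^2$. We conclude by \eqref{pin}.
\end{proof}

\subsection{Proof of Lemma \ref{l:J}}
\begin{proof}
\textbf{Step 1: $0<J<\infty$.}
Clearly $J\le\Phi(0)<\infty$. Choose $k\ge1$ with $\Gamma_k\ne0$, which is possible by the proof of Theorem \ref{th:rate}. Put $g_j=g_{j,k}(\ts,\cdot)$, so that $|g_j|\le1/n$.

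Lemma \ref{l:est} with Dirac initial laws gives $\sum_jP^{\ts}_{t_j}g_j\equiv0$. By Lemma \ref{l:sg}(i) and \eqref{mart}, $\sum_j\mu\dot P^{\ts}_{t_j}g_j=\E[G_k(\ts)S_T]\to\Gamma_k$. For every $\nu\in\cV$, it follows that
\[
|\Gamma_k|\le\lim_{n\to\infty}\frac1n\sum_j\big\|\mu\dot P^{\ts}_{t_j}+\nu P^{\ts}_{t_j}\big\|=\frac1T\int_0^T\big\|\mu\dot P^{\ts}_t+\nu P^{\ts}_t\big\|\,dt .
\]
Hence $J\ge\frac14\Gamma_k^2\min a^2>0$.

\medskip\noindent\textbf{Step 2: the limit superior.}
Let $\Phi_N(\nu)$ be the quantity minimized in the definition of $J_n(\theta_N,\rho_N)$. We have $\kappa_j^2/\alpha^2=\frac14a(t_j)^2(1+o(1))$ uniformly in $j$, and $\|\nu P^{\theta_N}_t-\nu P^{\ts}_t\|\le C\|\nu\|\,|\theta_N-\ts|$.

For $\nu$ in a bounded set, Lemma \ref{l:sg} shows that the functions $t\mapsto\|\mu\dot P^{\ts}_t+\nu P^{\ts}_t\|$ are uniformly bounded, and equicontinuous on compact subsets of $(0,T]$. Thus $\Phi_N\to\Phi$ uniformly on bounded subsets of $\cV$. In particular, $\limsup J_n(\theta_N,\rho_N)\le J$.

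\medskip\noindent\textbf{Step 3: the limit inferior.}
Choose $\nu_N\in\cV$ with $\Phi_N(\nu_N)\le J_n(\theta_N,\rho_N)+1/n\le C$. These measures need not be bounded, so we shift them in time.

We have $n^{-1}\sum_j\|\nu_NP^{\theta_N}_{t_j}\|^2\le C$, and $t\mapsto\|\nu_NP^{\theta_N}_t\|$ is non-increasing. Therefore $\|\nu_NP^{\theta_N}_{t_l}\|^2\le Cn/l$ for $1\le l\le n$. Fix $\eta\in(0,1/2)$ and set $l=\lceil\eta n\rceil$. The measure $\nu_N'=\nu_NP^{\theta_N}_{t_l}$ belongs to $\cV$ and has norm at most $C\eta^{-1/2}$. By Step 2,
\[
J\le\Phi(\nu_N')\le\Phi_N(\nu_N')+o(1).
\]

For $j\le n-l$, compare term $j$ of $\Phi_N(\nu'_N)$ with term $j+l$ of $\Phi_N(\nu_N)$. First, $\nu_N'P^{\theta_N}_{t_j}=\nu_NP^{\theta_N}_{t_{j+l}}$. Second, by Lemma \ref{l:sg}(iii) and the hypothesis,
\[
\big\|\rho_N\dot P^{\theta_N}_{t_j}-\rho_N\dot P^{\theta_N}_{t_{j+l}}\big\|\le C\eta^{1/4}+o(1).
\]
Third, $\kappa_j/\kappa_{j+l}\le1+\omega(\eta)+o(1)$, where $\omega(\eta)\to0$ as $\eta\to0$ by the continuity of $a$.

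For $j>n-l$, we have $\|\nu'_NP^{\theta_N}_{t_j}\|\le\|\nu_NP^{\theta_N}_T\|\le C$. These terms contribute at most $C\eta+o(1)$ to $\Phi_N(\nu_N')$. Minkowski's inequality now gives
\[
\sqrt J\le(1+\omega(\eta))\liminf_{N\to\infty}\sqrt{J_n(\theta_N,\rho_N)}+C\eta^{1/4},
\]
with $C$ independent of $\eta$. Letting $\eta\to0$ completes the proof.
\end{proof}

\begin{thebibliography}{99}
\bibitem{CLDP} C.~Amorino and A.~Gloter. Minimax rate for multivariate data under componentwise local differential privacy constraints. arXiv:2305.10416.
\bibitem{AG} C.~Amorino and A.~Gloter. Factorization by extremal privacy mechanisms: new insights into efficiency. arXiv:2507.21769.
\bibitem{AGH} C.~Amorino, A.~Gloter and H.~Halconruy. Evolving privacy: drift parameter estimation for discretely observed i.i.d.\ diffusion processes under LDP. \emph{Stochastic Process. Appl.}, 2025. Numbering follows arXiv:2401.17829.
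\bibitem{BCO} L.~P.~Barnes, W.-N.~Chen and A.~\"Ozg\"ur. Fisher information under local differential privacy. arXiv:2005.10783.
\bibitem{BS} B.~M.~Bibby and M.~S{\o}rensen. Martingale estimation functions for discretely observed diffusion processes. \emph{Bernoulli} 1, 1995.
\bibitem{DJW} J.~C.~Duchi, M.~I.~Jordan and M.~J.~Wainwright. Minimax optimal procedures for locally private estimation. \emph{J. Amer. Statist. Assoc.} 113, 2018.
\bibitem{DR} J.~C.~Duchi and F.~Ruan. The right complexity measure in locally private estimation: it is not the Fisher information. arXiv:1806.05756.
\bibitem{Dwork} C.~Dwork, F.~McSherry, K.~Nissim and A.~Smith. Calibrating noise to sensitivity in private data analysis. \emph{Theory of Cryptography}, 2006.
\bibitem{GL} R.~D.~Gill and B.~Y.~Levit. Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1, 1995.
\bibitem{HS} L.~P.~Hansen and J.~A.~Scheinkman. Back to the future: generating moment implications for continuous-time Markov processes. \emph{Econometrica} 63, 1995.
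\bibitem{IR} Y.~Issartel and F.~Roueff. On the privacy cost for dependent Gaussian data: spectral density estimation under local differential privacy. arXiv:2608.24847.
\bibitem{JLMPV} J.~Jacod, Y.~Li, P.~A.~Mykland, M.~Podolskij and M.~Vetter. Microstructure noise in the continuous case: the pre-averaging approach. \emph{Stochastic Process. Appl.} 119, 2009.
\bibitem{KS} N.~P.~Kalinin and L.~Steinberger. Efficient estimation of a Gaussian mean with local differential privacy. \emph{AISTATS}, PMLR 258, 2025.
\bibitem{Ke} M.~Kessler. Simple and explicit estimating functions for a discretely observed diffusion process. \emph{Scand. J. Statist.} 27, 2000.
\bibitem{OP} O.~Ordentlich and Y.~Polyanskiy. Strong data processing constant is achieved by binary inputs. arXiv:2010.01987.
\bibitem{Pin} I.~Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.} 22, 1994.
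\bibitem{PW} Y.~Polyanskiy and Y.~Wu. Strong data-processing inequalities for channels and Bayesian networks. In \emph{Convexity and Concentration}, Springer, 2017.
\bibitem{So} H.~S{\o}rensen. Discretely observed diffusions: approximation of the continuous-time score function. \emph{Scand. J. Statist.} 28, 2001.
\bibitem{St} L.~Steinberger. Efficiency in local differential privacy. arXiv:2301.10600.
\bibitem{TPT} A.~Tsourtis, Y.~Pantazis and I.~Tsamardinos. Inference of stochastic dynamical systems from cross-sectional population data. arXiv:2012.05055.
\bibitem{vdV} A.~W.~van der Vaart. \emph{Asymptotic Statistics}. Cambridge University Press, 1998.
\bibitem{WGX} D.~Wang, M.~Gaboardi and J.~Xu. Empirical risk minimization in non-interactive local differential privacy revisited. \emph{NeurIPS}, 2018.
\bibitem{Warner} S.~L.~Warner. Randomized response: a survey technique for eliminating evasive answer bias. \emph{J. Amer. Statist. Assoc.} 60, 1965.
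\bibitem{WL} V.~Wei and F.~Lu. Learning interacting particle systems from unlabeled data. arXiv:2604.02581.
\end{thebibliography}

\end{document}
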